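\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Spectral abscissa and best decay rate]
{The spectral abscissa gives the best decay rate of time-reversible systems with generic continuous damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35B40, 47D06, 93D23, 65N25}
\keywords{Best decay rate, spectral abscissa, generic damping, transfer function, projection method.}

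\begin{document}

\begin{abstract}
We study conservative systems with discrete spectrum and a time-reversal symmetry, damped by a relatively compact feedback with a scalar coefficient $a$. Examples are the wave, plate and Schr\"odinger equations on bounded domains with damping $\chi a$, where $\chi\geq0$ is a fixed bounded weight. For every bounded or continuous $a$ with a positive lower bound, we prove that the best decay rate is the upper limit of the spectral abscissa under uniformly small real perturbations of $a$. The two quantities therefore agree exactly where the spectral abscissa is continuous, and this is the case for Baire generic $a$. For generic $a$ the eigenvalues also determine the polynomial decay rates and, if the damping operator is bounded, a filtered projection method converges to the best decay rate. No gap or Riesz basis condition is assumed. For the Dirichlet wave equation with generic $a$ of class $C^\alpha$, the spectral abscissa is the decay rate of solutions with $\alpha$ additional derivatives.
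\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{intro}

Let $S(t)$ be a contraction semigroup on a Hilbert space, with generator $\cA$. Its best decay rate and its spectral abscissa are
\begin{equation}\label{rates}
\omega=\inf\Big\{\gamma\in\R:\ \sup_{t\geq0}e^{-\gamma t}\|S(t)\|<\infty\Big\},\qquad
\mu=\sup\{\re\lambda:\ \lambda\in\sigma(\cA)\}.
\end{equation}
One has $-\infty\leq\mu\leq\omega\leq0$. In the design of a damper the relevant quantity is $\omega$, but an eigenvalue computation is aimed at $\mu$. It is thus a basic problem to know when they are equal.

In one space dimension equality usually comes from a Riesz basis of root vectors, as in the work of Cox and Zuazua \cite{CZ} on strings and of Ammari, Dimassi and Zerzeri \cite{ADZ} on beams. For waves in higher dimension with smooth damping, Lebeau \cite{Le} proved that $\omega$ is the maximum of $\mu$ and of a quantity defined by the rays of geometrical optics, and he gave an example with $\mu<\omega$. Many more examples exist in negative curvature, by the results of Schenck \cite{Sc} and Jin \cite{Ji}. Producing eigenvalues near the geometric bound is delicate even for analytic integrable systems (see \cite{HS}).

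The same difficulty appears in numerical work. Ammari and Castro \cite{AC} compute $\mu$ by projecting the system on the first undamped modes and discarding the highest computed frequencies. They prove convergence under a gap condition and a Riesz basis condition, among other hypotheses. They also run the method on a square membrane, where these hypotheses fail, and they raise the question of whether $\mu$ characterizes $\omega$.

We answer this question for a class of systems which contains all the examples of \cite{AC}, in any dimension and on any bounded domain. Write the damping as $\chi a$, where the fixed weight $\chi\geq0$ describes the damping region and $a$ is bounded, or continuous, with a positive lower bound. Our main result (Theorem \ref{main}) is that, for every such $a$,
\begin{equation}\label{envelope}
\omega(a)=\lim_{\eta\to0}\ \sup_{\|b\|_\infty\leq\eta}\mu(a+b),
\end{equation}
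where $b$ is real and belongs to the same class as $a$. Hence $\omega(a)=\mu(a)$ if and only if $\mu$ is continuous at $a$, and this holds on a dense $G_\delta$ set. In other words, whenever the spectral abscissa is stable under small errors in the damping, it is the best decay rate.

We then obtain three further results. For generic $a$, the eigenvalues determine the polynomial decay rates as well (Corollary \ref{poly}). For bounded damping operators and generic $a$, the projection method of \cite{AC}, with a filter of growing width, converges to $\omega(a)$ (Theorem \ref{num}). For the Dirichlet wave equation and generic $a\in C^\alpha$, the decay rate of solutions with $\alpha$ additional derivatives is $\mu(a)$ (Theorem \ref{regular}).

The closest earlier result that we know is due to Renardy \cite{Re}: for a generator $\cA$ on a Hilbert space, the spectrum of $\cA+\cB$ determines the growth of the semigroup for a generic bounded operator $\cB$. This gives no information on dampings, which are real multiplication operators acting on the velocity and form a nowhere dense set of operators.

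We pass to dampings in two stages. First, time reversal shows that a \emph{complex} coefficient creates eigenvalues as efficiently as an arbitrary feedback operator, for which the stability radius formula of \cite{HP} applies. For matrices this is a theorem of Yamamoto and Kimura \cite{YK}. Related devices are the construction of complex potentials by B\"ogli and Cuenin \cite[Lemma 9]{BC} and the use of symmetry by Sj\"ostrand \cite{Sj} for random multiplicative perturbations. Second, subharmonicity shows that a region which is free of eigenvalues under \emph{real} perturbations remains almost entirely so under smaller complex ones.

Section \ref{setting} contains the hypotheses and some preliminary estimates. We prove \eqref{envelope} in Section \ref{characterization} and treat slower decay in Section \ref{slow}. Section \ref{numerical} is devoted to the projection method, and Section \ref{applications} to partial differential equations.

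\section{Abstract setting}\label{setting}

Let $\cV\subset\cH$ be complex Hilbert spaces, with dense and continuous embedding. Let $\cV'\supset\cH$ be the antidual of $\cV$, so that the pairing $\langle\cdot,\cdot\rangle$ extends the inner product of $\cH$. Let $(X,m)$ be a finite measure space and $U=L^2(X,m)$. We are given $\cA_0\in\mathcal L(\cV,\cV')$ and $\cC\in\mathcal L(\cV,U)$, with adjoint $\cC^*\in\mathcal L(U,\cV')$. The following hypotheses are in force throughout.

\begin{itemize}
\item[(A1)] $\re\langle\cA_0Y,Y\rangle=0$ for all $Y\in\cV$, and $\lambda-\cA_0:\cV\to\cV'$ is Fredholm of index zero for all $\lambda\in\C$.
\item[(A2)] $\cC:\cV\to U$ is compact.
\item[(A3)] There is an antilinear isometric involution $\cJ$ of $\cH$ (the time reversal), with $\cJ\cV=\cV$, such that
\[
\langle\cA_0Y,\cJ W\rangle=\langle\cA_0W,\cJ Y\rangle,\qquad \cC\cJ Y=\overline{\cC Y}\qquad(Y,W\in\cV).
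\]
\end{itemize}
The damped system with coefficient $a\in L^\infty(X,m)$ is
\begin{equation}\label{system}
\dot Y=\cA_0Y-\cC^*a\,\cC Y.
\end{equation}

There are two main families of examples. Let $A$ be a positive self-adjoint operator with compact inverse on a space $H$ of square integrable functions, and assume that $A$ commutes with complex conjugation. Let $V=D(A^{1/2})$, with norm $\|A^{1/2}\cdot\|_H$, and let $C:V\to U$ be compact and commute with complex conjugation. The second order system
\begin{equation}\label{second}
\ddot u+Au+C^*a\,C\dot u=0
\end{equation}
corresponds to $\cH=V\times H$, $\cV=V\times V$, $\cV'=V\times V'$ and
\[
\cA_0(u,v)=(v,-Au),\qquad \cC(u,v)=Cv,\qquad \cJ(u,v)=(-\bar u,\bar v).
\]
Eliminating $v$ reduces $\lambda-\cA_0$ to $\lambda^2+A:V\to V'$, a compact perturbation of an isomorphism. This gives the Fredholm property, and the other conditions are immediate. The Schr\"odinger system
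\begin{equation}\label{schr}
\dot u+iAu+C^*a\,Cu=0
\end{equation}
corresponds to $\cH=H$, $\cV=V$, $\cA_0=-iA$, $\cC=C$ and $\cJ u=\bar u$.

In the proofs we also need complex coefficients. For any complex $a\in L^\infty(X,m)$, let $\cA_a$ be the restriction of $\cA_0-\cC^*a\,\cC$ to those $Y\in\cV$ whose image lies in $\cH$, and put
\[
L_a(\lambda)=\lambda-\cA_0+\cC^*a\,\cC:\cV\to\cV'.
\]
From (A1) and (A3) we get the energy identity and the reciprocity identity
\begin{gather}
\re\langle L_a(\lambda)Y,Y\rangle=\re\lambda\,\|Y\|^2+\int_X\re a\,|\cC Y|^2\,dm,\label{energy}\\
\langle L_a(\lambda)Y,\cJ W\rangle=\langle L_a(\lambda)W,\cJ Y\rangle.\label{recip}
\end{gather}
Since $L_a(\lambda)$ is Fredholm of index zero, either $\lambda$ is an eigenvalue of $\cA_a$ or $L_a(\lambda)$ is invertible. In the latter case $\lambda\notin\sigma(\cA_a)$, and the resolvent and the transfer function are
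\[
R_a(\lambda)=L_a(\lambda)^{-1}|_{\cH}\in\mathcal L(\cH),\qquad
G_a(\lambda)=\cC L_a(\lambda)^{-1}\cC^*\in\mathcal L(U).
\]
If $w\in U$ and $W=L_a(\lambda)^{-1}\cC^*w$, then for every $b\in L^\infty(X,m)$
\begin{equation}\label{feedback}
L_{a+b}(\lambda)W=\cC^*\big(w+b\,G_a(\lambda)w\big),\qquad \cC W=G_a(\lambda)w.
\end{equation}

If $\re a\geq0$, then \eqref{energy} excludes eigenvalues in $\re\lambda>0$. Thus $\cA_a$ generates a contraction semigroup $S_a(t)$, and $\sigma(\cA_a)$ is discrete by the analytic Fredholm theorem. We write $\omega(a)$ and $\mu(a)$ for the numbers \eqref{rates}, with $\sup\emptyset=-\infty$.

We denote by $Z$ either of the following real Banach spaces, with the norm $\|\cdot\|_\infty$:
\begin{itemize}
\item $Z=L^\infty(X,m;\R)$;
\item $Z=C(X;\R)$, when $X$ is a compact metric space and $m$ is a Borel measure.
\end{itemize}
The admissible coefficients form the open set
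\[
\cD=\{a\in Z:\ a\geq c\text{ for some constant }c>0\}.
\]
A property is called \emph{generic} if it holds on a dense $G_\delta$ subset of $\cD$. The lower bound on $a$ does not exclude localized or degenerate damping, since any bounded nonnegative weight can be included in $m$.

\begin{lemma}\label{persist}
Let $a_n$ be bounded in $L^\infty$, with $\re a_n\geq0$ and $a_n\to a$ almost everywhere. Then every eigenvalue of $\cA_a$ is a limit of eigenvalues of $\cA_{a_n}$. In particular, $\mu$ is lower semicontinuous on $\cD$.
\end{lemma}

\begin{proof}
Multiplication by $a_n-a$ tends to zero strongly on $U$. By (A2), $L_{a_n}(\lambda)\to L_a(\lambda)$ in norm, uniformly in $\lambda$. Take a small closed disc, centred at an eigenvalue $\lambda_0$, whose boundary does not meet $\sigma(\cA_a)$. On this boundary $L_{a_n}^{-1}$ is uniformly bounded for large $n$. If the disc missed $\sigma(\cA_{a_n})$ for infinitely many $n$, the maximum principle would bound $L_{a_n}(\lambda_0)^{-1}$ along this subsequence. Then $L_a(\lambda_0)$ would be invertible, which is false.
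\end{proof}

\begin{lemma}\label{compare}
Let $a\in L^\infty$ be complex and $\lambda\notin\sigma(\cA_a)$. Put $\xi=|\re\lambda|$, $\rho=\|R_a(\lambda)\|$ and $g=\|G_a(\lambda)\|$. The operators $L_a(\lambda)^{-1}\cC^*:U\to\cH$ and $\cC L_a(\lambda)^{-1}:\cH\to U$ have the same norm $\kappa$, and
\begin{equation}\label{upper}
\xi\kappa^2\leq g+\|a\|_\infty g^2,\qquad \xi\rho\leq1+\|a\|_\infty g.
\end{equation}
If $a$ is real and $a\geq c>0$, then also
\begin{equation}\label{lower}
c\kappa^2\leq\rho+\xi\rho^2,\qquad cg\leq1+\xi\rho.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=L_a(\lambda)^{-1}F$ and $W=L_a(\lambda)^{-1}\cC^*w$, with unit vectors $F\in\cH$ and $w\in U$. By \eqref{recip}, $\langle F,\cJ W\rangle=\int w\,\cC Y\,dm$. Taking the supremum over $F$ and $w$ shows that the two norms agree.

Identity \eqref{energy} for $W$ gives the first inequality in \eqref{upper}. For $Y$ it gives $\xi\rho^2\leq\rho+\|a\|_\infty\kappa^2$. Therefore $x=\xi\rho$ and $y=\|a\|_\infty g$ satisfy $x^2\leq x+y+y^2$. This is $(x+y)(x-y-1)\leq0$, so $x\leq1+y$.

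If $a\geq c$, the same two identities give $c\kappa^2\leq\rho+\xi\rho^2$ and $cg^2\leq g+\xi\kappa^2$. We conclude as before, with $x=cg$ and $y=\xi\rho$.
\end{proof}

The bound for $\rho$ in \eqref{upper} degenerates on the imaginary axis. A classical device removes this singularity.

\begin{lemma}\label{axis}
Let $s\in\R$, and let $f$ be a Banach space valued function, holomorphic near the disc $|\lambda-is|\leq r$. If $|\re\lambda|^n\|f(\lambda)\|\leq K$ on this disc for some integer $n\geq1$, then $\|f(\lambda)\|\leq K(3/r)^n$ for $|\lambda-is|\leq r/2$.
\end{lemma}

\begin{proof}
The function $q(\lambda)=1+(\lambda-is)^2/r^2$ has modulus $2|\re\lambda|/r$ on the boundary circle, and modulus at least $3/4$ on the smaller disc. Apply the maximum principle to $q^nf$.
\end{proof}

By the Gearhart--Pr\"uss theorem \cite{Pr}, $\omega(a)$ is the infimum of those $\gamma$ for which $R_a$ exists and is bounded on $\re\lambda\geq\gamma$. Lemmas \ref{compare} and \ref{axis}, the latter with $r=|\gamma|$, together with $\|R_a(\lambda)\|\leq1/\re\lambda$ for $\re\lambda>0$, give the following for $a\in\cD$ and $\gamma<0$:
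\begin{equation}\label{equiv}
R_a\text{ is bounded on }\re\lambda\geq\gamma\iff G_a\text{ is bounded on }\re\lambda\geq\gamma.
\end{equation}
Both sides include the requirement that this half-plane contains no eigenvalue.

\section{Spectral characterization of the best decay rate}\label{characterization}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(i)] For every $a\in\cD$,
\[
\omega(a)=\lim_{\eta\to0}\ \sup\{\mu(a+b):\ b\in Z,\ \|b\|_\infty\leq\eta\}.
\]
\item[(ii)] $\omega(a)=\mu(a)$ if and only if $\mu:\cD\to[-\infty,0]$ is continuous at $a$.
\item[(iii)] The set $\{a\in\cD:\omega(a)=\mu(a)\}$ is a dense $G_\delta$. If $X$ is finite, its complement in $\cD$ also has Lebesgue measure zero.
\end{itemize}
\end{theorem}

\begin{remark}
Nothing is assumed about the multiplicities, gaps or growth of the undamped frequencies, or about the size of $a$. The damping operator may be unbounded on $\cH$. The perturbed systems in (i) are of the same kind as the original one: they are dissipative, have real coefficients, and are damped in the same region.
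\end{remark}

\begin{remark}
The exceptional set in (iii) can be nonempty, and it can contain all smooth coefficients. See Section \ref{wave}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The first three steps will be used again in later sections.

\medskip
{\bf Step 1.} \emph{Let $a\in L^\infty$ be complex, $\lambda\notin\sigma(\cA_a)$ and $g=\|G_a(\lambda)\|>0$. There is a complex $b$ with $\|b\|_\infty\leq1/g$ such that $\lambda\in\sigma(\cA_{a+b})$.}

The operator $G=G_a(\lambda)$ is compact by (A2). By \eqref{recip},
\[
\int_X w\,Gw'\,dm=\int_X w'\,Gw\,dm\qquad(w,w'\in U),
\]
that is, $G^*w=\overline{G\bar w}$. We use the standard antilinear eigenvalue problem for such operators (see \cite{GP}). The antilinear map $Tw=\overline{Gw}$ satisfies $T^2=G^*G$, so there is $w_0\neq0$ with $T^2w_0=g^2w_0$. Then $w=Tw_0+gw_0$ satisfies $Tw=gw$. If this vector vanishes, $w=iw_0$ satisfies the same equation. After normalization we have
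\begin{equation}\label{takagi}
\|w\|=1,\qquad y:=Gw=g\bar w.
\end{equation}
Put $p(\zeta)=\bar\zeta/\zeta$ for $\zeta\neq0$, $p(0)=0$, and
\begin{equation}\label{mirror}
b=-p(y)/g.
\end{equation}
Then $by=-\bar y/g=-w$. By \eqref{feedback}, the vector $W=L_a(\lambda)^{-1}\cC^*w$ satisfies $L_{a+b}(\lambda)W=0$ and $\cC W=y\neq0$.

\medskip
{\bf Step 2.} From real to complex perturbations. Let $E$ be any normed space of real bounded measurable functions with $\|\cdot\|_\infty\leq\|\cdot\|_E$. Let $a\in L^\infty$ be real with $a\geq\eta>0$, let $\ell=\re z>0$ and $D\geq\ell$, and suppose that
\begin{equation}\label{realdisc}
\dist\big(z,\sigma(\cA_{a+b})\big)\geq D\qquad\text{for all }b\in E\text{ with }\|b\|_E\leq\eta.
\end{equation}
\emph{We claim that, if $0<\varepsilon<1/2$ and $\|b_0\|_E,\|b_1\|_E\leq\varepsilon\eta/2$, then}
\begin{equation}\label{complexdisc}
\dist\big(z,\sigma(\cA_{a+b_0+ib_1})\big)\geq\ell^{2\varepsilon}D^{1-2\varepsilon}.
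\end{equation}

Consider $a_\zeta=a+b_0+\zeta b_1$. For $\zeta$ in a neighbourhood of the disc $|\zeta|\leq1/\varepsilon$ we have $\re a_\zeta\geq0$. Hence $R_{a_\zeta}(z)$ exists there and is holomorphic in $\zeta$. By Vesentini's theorem \cite[Section 6.4]{Ra}, the logarithm of the spectral radius of a holomorphic family of bounded operators is subharmonic or identically $-\infty$. In our case this logarithm is
\[
\phi(\zeta)=-\log\dist\big(z,\sigma(\cA_{a_\zeta})\big).
\]
We have $\phi\leq-\log\ell$ on the disc by dissipativity, and $\phi\leq-\log D$ on its real diameter by \eqref{realdisc}. The function
\[
h(\zeta)=\frac2\pi\arg\frac{1+\varepsilon\zeta}{1-\varepsilon\zeta}
\]
is bounded and harmonic in the upper half-disc. It equals $0$ on the diameter and $1$ on the semicircle. Since $\phi$ is bounded above, the two corners may be ignored in the maximum principle, and we get
\[
\phi\leq-\log D+h\log(D/\ell).
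\]
As $h(i)=\frac4\pi\arctan\varepsilon\leq2\varepsilon$, this proves \eqref{complexdisc}.

We also need a version for half-planes. Suppose that $\gamma<0$ and
\begin{equation}\label{realhalf}
\mu(a+b)\leq\gamma\qquad\text{for all }b\in E\text{ with }\|b\|_E\leq\eta.
\end{equation}
Then, for $\varepsilon,b_0,b_1$ as above,
\begin{equation}\label{complexhalf}
\mu(a+b_0+ib_1)\leq(1-2\varepsilon)\gamma.
\end{equation}
Indeed, let $\lambda$ be an eigenvalue of $\cA_{a+b_0+ib_1}$. With $z=\ell+i\im\lambda$ and $D=\ell-\gamma$, estimate \eqref{complexdisc} reads $\ell-\re\lambda\geq\ell^{2\varepsilon}(\ell-\gamma)^{1-2\varepsilon}$. Now let $\ell\to\infty$.

\medskip
{\bf Step 3.} Bounds for the transfer function. \emph{If \eqref{realdisc} holds with $E=Z$, then}
\begin{equation}\label{Gdisc}
\|G_a(\lambda)\|\leq\frac2{\varepsilon\eta}\qquad\text{for }|\lambda-z|<\ell^{2\varepsilon}D^{1-2\varepsilon}.
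\end{equation}
\emph{If \eqref{realhalf} holds with $E=Z$, then}
\begin{equation}\label{Ghalf}
\|G_a(\lambda)\|\leq\frac2{\varepsilon\eta}\qquad\text{for }\re\lambda>(1-2\varepsilon)\gamma.
\end{equation}

When $Z=C(X;\R)$, every real measurable $b$ with $|b|\leq\eta$ is an almost everywhere limit of continuous functions with the same bound. By Lemma \ref{persist}, we may therefore assume in both cases that $E=L^\infty(X,m;\R)$.

Let $\lambda$ lie in the stated region. By Step 2, $\lambda\notin\sigma(\cA_{a+b})$ for every complex $b$ with $\|b\|_\infty\leq\varepsilon\eta/2$, including $b=0$. If the bound on $\|G_a(\lambda)\|$ failed, Step 1 would produce such a $b$ with $\lambda\in\sigma(\cA_{a+b})$.

\medskip
{\bf Step 4.} Proof of (i). Let $\mu^*(a)$ be the limit in the statement. If $\mu^*(a)<\gamma<0$, then \eqref{realhalf} holds with $E=Z$ for some small $\eta$. By \eqref{Ghalf} and \eqref{equiv}, $\omega(a)\leq(1-2\varepsilon)\gamma$ for all $\varepsilon\in(0,1/2)$. Hence $\omega(a)\leq\mu^*(a)$. This inequality is trivial if $\mu^*(a)=0$.

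Conversely, let $\omega(a)<\gamma<0$. By \eqref{equiv}, $\|G_a\|\leq K$ on $\re\lambda\geq\gamma$ for some $K$. Suppose that $L_{a+b}(\lambda)Y=0$ with $Y\neq0$ and $\re\lambda\geq\gamma$. Then $Y=-L_a(\lambda)^{-1}\cC^*b\,\cC Y$. So $y=\cC Y$ is nonzero and $y=-G_a(\lambda)by$, which forces $K\|b\|_\infty\geq1$. Thus $\mu(a+b)\leq\gamma$ for all small $b$, and $\mu^*(a)\leq\omega(a)$. This inequality is trivial if $\omega(a)=0$.

\medskip
{\bf Step 5.} Proof of (ii) and (iii). Since $\mu$ is lower semicontinuous, it is continuous at $a$ exactly when $\mu^*(a)=\mu(a)$. This proves (ii).

The continuity points of $\mu$ form a $G_\delta$. Each discontinuity point lies on the boundary of one of the open sets $\{\mu>q\}$, $q\in\mathbb Q$. These boundaries are closed and nowhere dense, so the continuity points are dense by Baire's theorem.

Finally, let $X$ consist of $n$ points, which we may assume to have positive mass. On $\{a\in\C^n:\re a>0\}$ we have
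\[
-\log(1-\mu(a))=\sup_{s\in\mathbb Q}\Big(-\log\dist\big(1+is,\sigma(\cA_a)\big)\Big).
\]
By Vesentini's theorem this is a supremum of nonpositive plurisubharmonic functions. Such a supremum equals its upper semicontinuous regularization outside a pluripolar set \cite{BeT}, and a pluripolar set meets $\R^n$ in a set of measure zero. Thus $\mu$ is continuous at almost every point of $\cD$.
\end{proof}

\section{Non-exponential decay rates}\label{slow}

When $\omega(a)=0$, the decay of regular solutions is governed by the growth of the resolvent on the imaginary axis. This growth can be read from the spectrum for normal generators, but not in general (see \cite{BEPS}). For system \eqref{system} we have the following alternative: either the resolvent bound holds for all coefficients, or the corresponding eigenvalue bound fails generically.

\begin{theorem}\label{nonuniform}
Assume {\rm(A1)--(A3)}. Let $M:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\sup_s M(s+1)/M(s)<\infty$. Consider the following properties of $a\in\cD$, where the constants may depend on $a$:
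\begin{itemize}
\item[(R)] $\sigma(\cA_a)\cap i\R=\emptyset$ and, for some $K$, $\|R_a(is)\|\leq KM(|s|)$ for all $s\in\R$;
\item[(S)] for some $\delta>0$, $\re\lambda\leq-\delta/M(|\im\lambda|)$ for all $\lambda\in\sigma(\cA_a)$.
\end{itemize}
The following statements are equivalent:
\begin{itemize}
\item[(i)] {\rm(R)} holds for some $a\in\cD$;
\item[(ii)] {\rm(R)} holds for all $a\in\cD$;
\item[(iii)] {\rm(S)} holds for all $a\in\cD$;
\item[(iv)] {\rm(S)} holds on a nonmeagre subset of $\cD$.
\end{itemize}
\end{theorem}

\begin{remark}
With $M=1$, the theorem says that the feedback is exponentially stabilizing if and only if $\mu(a)<0$ for every $a\in\cD$.
\end{remark}

\begin{corollary}\label{poly}
Assume {\rm(A1)--(A3)}. For generic $a\in\cD$ and every $\beta>0$, one has $\|S_a(t)R_a(1)\|=O(t^{-1/\beta})$ as $t\to\infty$ if and only if there is $\delta>0$ such that
\[
\re\lambda\leq-\delta(1+|\im\lambda|)^{-\beta}\qquad\text{for all }\lambda\in\sigma(\cA_a).
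\]
\end{corollary}

\begin{proof}
For a bounded semigroup on a Hilbert space, the decay estimate is equivalent to (R) with $M(s)=(1+s)^\beta$; see \cite[Theorem 1.1]{BD} and \cite[Theorem 2.4]{BT}. By Theorem \ref{nonuniform}, the set $I$ of exponents for which (R) fails does not depend on $a$, and (S) holds for all $a$ if $\beta\notin I$. Choose a countable $I_0\subset I$ such that every element of $I$ is less than or equal to some element of $I_0$. For generic $a$, (S) fails for all $\beta\in I_0$, and hence for all $\beta\in I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonuniform}]
The inequality $\dist(is,\sigma(\cA_a))\geq\|R_a(is)\|^{-1}$ shows that (ii) implies (iii). Baire's theorem shows that (iii) implies (iv).

\medskip
{\bf Step 1.} (i) implies (ii). This is a standard comparison. Suppose that (R) holds for $a\geq c>0$, and let $a'\geq c'>0$. If $L_{a'}(is)Y=0$, then $\cC Y=0$ by \eqref{energy}, so $L_a(is)Y=0$ and $Y=0$. Thus, at $\lambda=is$,
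\[
L_{a'}^{-1}=L_a^{-1}-(L_a^{-1}\cC^*)(a'-a)(\cC L_{a'}^{-1}).
\]
By \eqref{lower} with $\xi=0$, the two resolvent norms satisfy
\[
\rho'\leq\rho+\|a'-a\|_\infty\Big(\frac{\rho\rho'}{cc'}\Big)^{1/2},
\qquad\text{and hence}\qquad
\rho'\leq\Big(2+\frac{\|a'-a\|_\infty^2}{cc'}\Big)\rho.
\]

\medskip
{\bf Step 2.} (iv) implies (i). For $n\geq2$, let $F_n$ be the set of $a\in\cD$ which satisfy (S) with $\delta=1/n$. These sets are closed in $\cD$ by Lemma \ref{persist}. By (iv), one of them contains a closed ball with centre $a$ and radius $\eta$, and we may assume $a\geq\eta$.

Fix $s\in\R$, and put $\ell=1/(nM(|s|+1))\leq1/2$ and $z=\ell+is$. Let $\lambda$ be an eigenvalue for a coefficient in this ball. If $|\im\lambda-s|\leq1$, then $\re\lambda\leq-\ell$. Otherwise $|\lambda-z|>1$. In both cases $|\lambda-z|\geq2\ell$, so \eqref{realdisc} holds with $D=2\ell$.

Take $\varepsilon=1/8$. Since $2^{3/4}>3/2$, estimate \eqref{Gdisc} gives $\|G_a\|\leq16/\eta$ on the disc $|\lambda-is|\leq\ell/2$. By \eqref{upper} and Lemma \ref{axis},
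\[
\|R_a(is)\|\leq6n\Big(1+\frac{16\|a\|_\infty}{\eta}\Big)M(|s|+1).
\]
This is (R).
\end{proof}

\section{Convergence of the projection method}\label{numerical}

In this section we assume that $\cC$ extends to a bounded operator from $\cH$ to $U$. Then $\cB_a=\cC^*a\,\cC$ is bounded on $\cH$ and $\cA_a=\cA_0-\cB_a$. By (A1), $\cA_0$ is skew-adjoint as an operator in $\cH$, and its spectrum consists of isolated eigenvalues of finite multiplicity. Thus it has compact resolvent.

Choose sequences $\Lambda_n,r_n>0$ such that
\begin{equation}\label{filter}
r_n\to\infty,\qquad\Lambda_n-r_n\to\infty.
\end{equation}
Let $P_n$ be the orthogonal projection on the span of the eigenvectors of $\cA_0$ whose eigenvalues have modulus at most $\Lambda_n$. Let $\cA_{a,n}$ be the restriction of $P_n\cA_a$ to $P_n\cH$. This is the matrix used in \cite{AC}. We define
\begin{align*}
\mu_n(a)&=\sup\{\re\nu:\ \nu\in\sigma(\cA_{a,n}),\ |\im\nu|\leq\Lambda_n-r_n\},\\
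\mu_n^\eta(a)&=\sup\{\mu_n(a+b):\ b\in Z,\ \|b\|_\infty\leq\eta\}.
\end{align*}
The filter differs from that of \cite{AC}. Instead of a fixed number of eigenvalues, we discard a frequency band whose width $r_n$ may grow arbitrarily slowly.

\begin{theorem}\label{num}
Assume {\rm(A1)--(A3)} and \eqref{filter}, and let $\cC$ be bounded on $\cH$.
\begin{itemize}
\item[(i)] If $\mu$ is continuous at $a\in\cD$, and so for generic $a$, then $\mu_n(a)\to\omega(a)$.
\item[(ii)] For every $a\in\cD$,
\[
\omega(a)=\lim_{\eta\to0}\,\liminf_{n\to\infty}\mu_n^\eta(a)=\lim_{\eta\to0}\,\limsup_{n\to\infty}\mu_n^\eta(a).
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1.} Upper bound. Let $W\in P_n\cH$ be a unit eigenvector of $\cA_{a,n}$ whose eigenvalue $\nu$ satisfies $|\im\nu|\leq\Lambda_n-r_n$. Then
\[
(\nu-\cA_a)W=(I-P_n)\cB_aW=:f.
\]
On $(I-P_n)\cH$ the operator $\nu-\cA_0$ has an inverse of norm at most $1/r_n$. Let $W'$ be the image of $f$ under this inverse. It is orthogonal to $W$, so
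\[
\|W-W'\|\geq1,\qquad\|(\nu-\cA_a)(W-W')\|=\|\cB_aW'\|\leq\|\cB_a\|^2/r_n.
\]
Therefore either $\nu\in\sigma(\cA_a)$ or $\|\cB_a\|^2\|R_a(\nu)\|\geq r_n$.

Let $\gamma>\omega(a)$. By a Neumann series, $R_{a+b}$ is bounded on $\re\lambda\geq\gamma$, uniformly for $\|b\|_\infty\leq\eta$, if $\eta$ is small. We apply the preceding alternative to each $a+b$ and find that $\mu_n(a)\leq\mu_n^\eta(a)\leq\gamma$ for all large $n$.

\medskip
{\bf Step 2.} Lower bound. Each fixed eigenvalue is approximated, as in Osborn's work \cite{Os}. Indeed, $P_n\cB_aP_n\to\cB_a$ strongly, and $D(\cA_0)$ is compactly embedded in $\cH$. Hence $\cA_0-P_n\cB_aP_n\to\cA_a$ in the norm of $\mathcal L(D(\cA_0),\cH)$. The proof of Lemma \ref{persist} shows that every eigenvalue of $\cA_a$ is a limit of points of $\sigma(\cA_0-P_n\cB_aP_n)$. Those points which have modulus at most $\Lambda_n$ belong to $\sigma(\cA_{a,n})$. By \eqref{filter} we obtain
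\[
\liminf_{n\to\infty}\mu_n(a)\geq\mu(a)\qquad\text{for all }a\in\cD.
\]

\medskip
{\bf Step 3.} Part (i) follows from the two bounds and Theorem \ref{main}(ii). For (ii), Step 2 and Theorem \ref{main}(i) give, for small $\eta$,
\[
\liminf_{n\to\infty}\mu_n^\eta(a)\geq\sup_{\|b\|_\infty\leq\eta}\mu(a+b)\geq\omega(a),
\]
and Step 1 gives the matching upper bound as $\eta\to0$.
\end{proof}

\section{Some applications}\label{applications}

\subsection{Damped wave equation}\label{wave}

Let $\Omega\subset\R^d$ be any nonempty bounded open set and let $0\leq\chi\in L^\infty(\Omega)$. Consider
\begin{equation}\label{waveeq}
\partial_t^2u-\Delta u+\chi(x)a(x)\partial_tu=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
This is \eqref{second} with $V=H_0^1(\Omega)$, $X=\overline\Omega$, $m=\chi\mathbf 1_\Omega\,dx$ and $Cv=v$. The operator $C$ is compact on $V$ by Rellich's theorem, and it is bounded on $L^2(\Omega)$. All the preceding results apply. In particular, we have the following.

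\begin{corollary}
For generic positive $a\in C(\overline\Omega)$, the best decay rate of \eqref{waveeq} equals the spectral abscissa, and it is the limit of the filtered abscissas $\mu_n(a)$.
\end{corollary}

Taking $a=1$ in Theorem \ref{main}(i) gives a statement about every bounded damping $\chi\geq0$. Its best decay rate is the upper limit of the spectral abscissas of the dampings $(1+b)\chi$, as $b\to0$ in $C(\overline\Omega;\R)$.

The hypotheses (A1)--(A3) also hold for the wave equation on a closed connected Riemannian manifold, if $u$ is taken modulo constants. Indeed, $\lambda-\cA_0$ preserves the line spanned by $(1,0)$, so passing to the quotient does not change its index.

This provides exceptional coefficients. On a compact hyperbolic surface, let $\chi\geq0$ be smooth and nonzero, with support disjoint from some closed geodesic. For every smooth $a>0$ we have $\omega(a)=0$ by Lebeau's formula \cite{Le}, whereas $\mu(a)<0$ by \cite[Theorem 1.2]{Ji}. So genericity cannot be omitted in Theorem \ref{main}, and $Z$ cannot in general be replaced by $C^\infty$.

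\subsection{Damped wave equation with a regular coefficient}

For regular coefficients a version of Theorem \ref{main} survives, with a loss of derivatives. For $0<\alpha<\infty$, let $C^\alpha$ be the space of real functions on $\R^d$ with bounded continuous derivatives up to order $\lfloor\alpha\rfloor$. If $\alpha$ is not an integer, the derivatives of top order are also required to be uniformly H\"older of exponent $\alpha-\lfloor\alpha\rfloor$. Let $C^\infty$ be the Fr\'echet space $\bigcap_\alpha C^\alpha$, and put $\cD^\alpha=\{a\in C^\alpha:\inf a>0\}$.

\begin{theorem}\label{regular}
Consider \eqref{waveeq}, with $\Omega$ and $\chi$ as above, and let $0<\alpha<\infty$. For all $a$ in a dense $G_\delta$ subset of $\cD^\alpha$ and all $\gamma>\mu(a)$, there is $K$ such that
\begin{equation}\label{loss}
\|S_a(t)Y_0\|\leq Ke^{\gamma t}\|(I-\cA_a)^\alpha Y_0\|,\qquad t\geq0,\quad Y_0\in D\big((I-\cA_a)^\alpha\big).
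\end{equation}
For all $a$ in a dense $G_\delta$ subset of $\cD^\infty$ and all $\gamma>\mu(a)$, estimate \eqref{loss} holds with some finite $\alpha$ depending on $a$ and $\gamma$.
\end{theorem}

Testing on eigenvectors shows that \eqref{loss} is false for $\gamma<\mu(a)$.

\begin{proof}
{\bf Step 1.} A smooth version of \eqref{mirror}. \emph{Let $\lambda\notin\sigma(\cA_a)$, $\re\lambda\neq0$ and $g=\|G_a(\lambda)\|\geq2$. Put $k=1+|\lambda|\,|\re\lambda|^{-1/2}$. There are $b_0,b_1\in C^\infty$ such that}
\begin{equation}\label{smoothmirror}
\lambda\in\sigma(\cA_{a+b_0+ib_1}),\qquad\|b_0\|_{C^\alpha},\ \|b_1\|_{C^\alpha}\leq K_0k^\alpha/g,
\end{equation}
\emph{where $K_0$ depends only on $\alpha$, $d$, $\|a\|_\infty$ and $\|\chi\|_\infty$.}

Put $N=\|a\|_\infty+1$. Let $a'$ be any complex coefficient with $\|a'\|_\infty\leq N$, $\lambda\notin\sigma(\cA_{a'})$ and $g'=\|G_{a'}(\lambda)\|\geq2$. Take $w$ and $y$ as in \eqref{takagi} for $a'$, and let $(u,v)=L_{a'}(\lambda)^{-1}\cC^*w$. Then $v=\lambda u\in H_0^1(\Omega)$, and $v=y$ holds $m$-almost everywhere. Extend $v$ by zero to $\R^d$. By \eqref{upper},
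\[
\|\nabla v\|_{L^2}\leq|\lambda|\,\|(u,v)\|_{\cH}\leq(N+1)^{1/2}kg'.
\]

Let $f=-p(v)/g'$, so that $|f|\leq1/g'$ and $w=-fv$ in $U$. Let $\varphi_\delta\geq0$ be a standard mollifier supported in the ball of radius $\delta$. The identity
\[
(p(\zeta)-p(\zeta'))\zeta=(\bar\zeta-\bar\zeta')-p(\zeta')(\zeta-\zeta')
\]
shows that $|p(\zeta)-p(\zeta')|\,|\zeta|\leq2|\zeta-\zeta'|$ for all $\zeta,\zeta'\in\C$. By Minkowski's inequality,
\[
\|(\varphi_\delta*f-f)v\|_{L^2}\leq\frac2{g'}\sup_{|h|\leq\delta}\|v(\cdot-h)-v\|_{L^2}\leq2(N+1)^{1/2}\delta k.
\]
We choose $\delta=\delta_0/k$, with $\delta_0\in(0,1]$ depending only on $N$ and $\|\chi\|_\infty$, so that
\[
\|w+(\varphi_\delta*f)y\|_U\leq1/2.
\]
Let $a''=a'+\varphi_\delta*f$. By \eqref{feedback}, either $\lambda\in\sigma(\cA_{a''})$, or $G_{a''}(\lambda)$ maps a vector of norm at most $1/2$ to $y$. In the second case $\|G_{a''}(\lambda)\|\geq2g'$.

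We start from $a'=a$ and repeat this construction, always with the same $\delta$. It produces functions $f_0,f_1,\dots$ with $|f_j|\leq2^{-j}/g$. Since $2/g\leq1$, all the successive coefficients are bounded by $N$. Put $b=\varphi_\delta*\sum_jf_j$.

If the process stops, then $\lambda\in\sigma(\cA_{a+b})$. If it does not stop, the coefficients converge uniformly to $a+b$ while the norms of their transfer functions tend to infinity. Then $L_{a+b}(\lambda)$ is not invertible, and again $\lambda\in\sigma(\cA_{a+b})$. As $|\sum_jf_j|\leq2/g$, the real and imaginary parts of $b$ have $C^\alpha$ norm $O(\delta^{-\alpha}/g)$. This proves \eqref{smoothmirror}.

\medskip
{\bf Step 2.} Resolvent estimate. The function $\mu$ is lower semicontinuous on the Baire space $\cD^\alpha$. As in the proof of Theorem \ref{main}, its continuity points form a dense $G_\delta$. Let $a$ be one of them. Estimate \eqref{loss} is trivial for $\gamma\geq0$, so let $\mu(a)<\gamma_1<\gamma<0$. Choose $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)\gamma_1<\gamma$.

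By continuity, \eqref{realhalf} holds for $\gamma_1$, with $E=C^\alpha$ and some $\eta\leq\inf a$. In the case of $\cD^\infty$ it holds with $E=C^\infty$, equipped with the $C^\alpha$ norm for some finite $\alpha$, which we now fix. Comparing \eqref{complexhalf} with \eqref{smoothmirror}, we find
\[
\|G_a(\lambda)\|\leq\max\Big\{2,\frac{2K_0k^\alpha}{\varepsilon\eta}\Big\}\qquad\text{for }\re\lambda\geq\gamma,\ \re\lambda\neq0,
\]
and the half-plane $\re\lambda\geq\gamma$ contains no eigenvalue. Fix an integer $n\geq1+\alpha/2$. By \eqref{upper},
\[
|\re\lambda|^n\|R_a(\lambda)\|\leq K_1(1+|\lambda|)^\alpha\qquad\text{for }|\re\lambda|\leq|\gamma|.
\]
Lemma \ref{axis} with $r=|\gamma|$, and dissipativity for $\re\lambda>|\gamma|$, now give
\begin{equation}\label{polyres}
\|R_a(\lambda)\|\leq K_2(1+|\lambda|)^\alpha\qquad\text{for }\re\lambda\geq\gamma.
\end{equation}

\medskip
{\bf Step 3.} We use the following case of \cite[Theorem 1.1]{RV}. Let $-Q$ generate a $C_0$-semigroup $T(t)$ on a Hilbert space, and suppose that $(\lambda+Q)^{-1}$ exists and is $O((1+|\lambda|)^\alpha)$ on $\re\lambda\geq0$. Then $T(t)Q^{-\alpha}$ is uniformly bounded. By \eqref{polyres} this applies to $Q=\gamma-\cA_a$. The domains of $(\gamma-\cA_a)^\alpha$ and $(I-\cA_a)^\alpha$ coincide, with equivalent norms, and \eqref{loss} follows.
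\end{proof}

\subsection{Wave equation with boundary damping}

Let $\Omega$ be a bounded connected Lipschitz domain, let $\Gamma_0\subset\partial\Omega$ be closed with positive surface measure, and let $0\leq\chi\in L^\infty(\partial\Omega)$. Consider
\[
\partial_t^2u-\Delta u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_0,\qquad
\partial_\nu u+\chi a\,\partial_tu=0\ \text{ on }\partial\Omega\setminus\Gamma_0.
\]
This is \eqref{second} with $V=\{u\in H^1(\Omega):u|_{\Gamma_0}=0\}$ and $X=\partial\Omega$. The measure $m$ is $\chi$ times surface measure, and $C$ is the trace operator, which is compact on $V$. Theorems \ref{main} and \ref{nonuniform} apply. In particular, $\omega(a)=\mu(a)$ for generic positive $a\in C(\partial\Omega)$. Theorem \ref{num} does not cover this example, because the trace is unbounded on $L^2(\Omega)$.

\subsection{Damped plate and Schr\"odinger equations}

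Let $\Omega$ and $\chi$ be as in Section \ref{wave}. The clamped plate equation and the Dirichlet Schr\"odinger equation,
\[
\partial_t^2u+\Delta^2u+\chi a\,\partial_tu=0,\qquad\qquad\partial_tu-i\Delta u+\chi a\,u=0,
\]
are of the form \eqref{second} with $V=H_0^2(\Omega)$ and of the form \eqref{schr} with $V=H_0^1(\Omega)$, respectively. Theorems \ref{main}, \ref{nonuniform} and \ref{num} hold for both equations in every dimension.

\section{Conclusions}

Under (A1)--(A3), the eigenvalues of nearby damped systems determine the best decay rate. The inequality $\mu(a)<\omega(a)$ occurs only where $\mu$ is discontinuous, and the difference $\omega(a)-\mu(a)$ is exactly the size of the jump. For bounded damping operators, this justifies computing decay rates by filtered modal projection for generic coefficients, in any dimension.

Two questions are left open. The results give no rate of convergence for the projection method. They also do not decide whether a prescribed coefficient is a continuity point of $\mu$; for such a coefficient one has the envelope formula \eqref{envelope} and its discrete form, Theorem \ref{num}(ii).

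\end{document}
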